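# Global Minimization of a Polynomial by Matrix Methods: a Short Proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hanzon and Jibetean gave an eigenvalue algorithm for minimizing an arbitrary real polynomial over $\mathbf R^n$. It determines the infimum and, when the infimum is attained, finds in every connected component of the set of minimizers a point of minimal Minkowski norm in that component. We prove this using only determinants and elementary point-set topology. The finiteness of the number of components is a consequence of the argument instead of an input. The same argument shows that the algorithm finds a point of maximal norm in every bounded component, which answers a question in their report.

*Mathematics Subject Classification:* 90C30, 13P10.

*Keywords and Phrases:* Polynomial optimization, global minimum, infimum, connected components, eigenvalue problems, sublevel sets.

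## 1 Introduction

Let $p\in\mathbf R[x_1,\dots,x_n]$ be a polynomial to be minimized over $\mathbf R^n$. Its critical points may be infinite in number, and its infimum need not be attained. Hanzon and Jibetean [4] deal with both difficulties by adding $\lambda(x_1^{2m}+\dots+x_n^{2m})$ to $p$, with $2m>\deg p$. They turn the first order conditions into an eigenvalue problem and let $\lambda$ tend to $0$. Their main result ([4], Theorem 4.6, together with Theorems 3.4 and 4.5) says that, if $p$ has a minimum, this yields its value and a point of minimal norm in each connected component of the set of minimizers. If $p$ has a finite infimum, it yields that value.

In this paper we give a short proof of that result. The proof in [4] uses Gröbner bases, the Stetter–Möller theorem, Puiseux expansions, and the theorem that a semialgebraic set has finitely many connected components. The last of these serves to enclose the components in disjoint neighborhoods, and estimates on the boundaries then keep the perturbed minimizers inside. We use none of these tools and never separate one component from another. Instead we minimize the perturbed polynomial over a connected component of one of its own sublevel sets. This single choice gives a local minimizer, keeps the limit in the right component, and controls its norm.

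Related deformation arguments appear in [1], [5], [6], [7] and [8]. Those of [1] and [5] work with Puiseux series. Closest to ours are [7, Section 3.2] and [8, Section 2.2]; in the latter one minimizes over a connected component of a relaxed feasible set. Both allow constraints, which we do not. However, they need a compactness hypothesis, first isolate the component at a positive distance from the others, and decompose a complex variety into irreducible components.

Our ingredients are not new. The perturbation and the algorithm are those of [4]. The eigenvector identity (2) below is the easy half of the method of [11], and extracting the lowest coefficient of a perturbed characteristic polynomial also occurs in [3] and [6]. Approximating a real zero set by nested compact sublevel sets goes back to Milnor [10], and Lotz and Natarajan [9] use nested compact connected sets in their account of his construction. That a norm penalty selects solutions of minimal norm is the principle of Tikhonov regularization [12]. Our contribution is the way these are combined in Proposition 3.3, and its variant in Proposition 4.5.

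Section 2 contains the algebra and Section 3 the topology. Section 4 states the algorithm and proves the main theorem, followed by some complements. Sections 5 and 6 give examples and conclusions.

## 2 Polynomial equations and eigenvalues

Let $d\ge1$, and let $r_1,\dots,r_n\in\mathbf R[x_1,\dots,x_n]$ have total degree less than $d$. For real $\lambda\neq0$ consider the system

$$x_i^d=r_i(x)/\lambda,\qquad i=1,\dots,n. \tag{1}$$

Let $v(x)$ be the column vector of the $N=d^n$ monomials whose exponents are all less than $d$. One of its entries is $1$, so $v(x)$ never vanishes.

Given $f\in\mathbf R[\lambda,x_1,\dots,x_n]$, multiply an entry of $v$ by $f$ and repeatedly replace factors $x_i^d$ by $r_i/\lambda$. Each step exchanges a monomial for monomials of lower degree in $x$. The process therefore ends, with a linear combination of the entries of $v$. Its coefficients form one row of an $N\times N$ matrix $A_f(\lambda)$ over $\mathbf R[\lambda,1/\lambda]$, and by construction

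$$A_f(\lambda)\,v(x)=f(\lambda,x)\,v(x)\qquad\text{at every solution $x$ of (1).} \tag{2}$$

Up to transposition, this is how the matrices of [4] are computed. For our purposes any order of the replacements will do.

The determinant $\det(zI-A_f(\lambda))$ is monic in $z$, hence nonzero. So there is a unique integer $\kappa$ for which

$$F_f(\lambda,z)=\lambda^\kappa\det(zI-A_f(\lambda))$$

is a polynomial in $\lambda$ and $z$ not divisible by $\lambda$. Put $\chi_f(z)=F_f(0,z)$. This is a nonzero polynomial of degree at most $N$, namely the coefficient of the highest power of $1/\lambda$ in the determinant.

**Lemma 2.1** *Let $\lambda_k\to0$ be nonzero real numbers, and let $\xi_k$ solve (1) for $\lambda=\lambda_k$. If $f(\lambda_k,\xi_k)$ has a finite limit $c$, then $\chi_f(c)=0$.*

**Proof**
By (2), $f(\lambda_k,\xi_k)$ is an eigenvalue of $A_f(\lambda_k)$. Thus $F_f(\lambda_k,f(\lambda_k,\xi_k))=0$, and in the limit $F_f(0,c)=0$. □

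## 3 The auxiliary polynomial and its sublevel sets

Fix a positive integer $m$ with $2m>\deg p$. Write $\|x\|=(x_1^{2m}+\dots+x_n^{2m})^{1/2m}$ for the Minkowski norm, and put

$$q(\lambda,x)=q_\lambda(x)=p(x)+\lambda\|x\|^{2m}.$$

For $\lambda\ne0$, the first order conditions of $q_\lambda$ are the system (1) with

$$d=2m-1,\qquad r_i=-\frac1{2m}\frac{\partial p}{\partial x_i}.$$

From now on $A_f$, $\chi_f$ and $N=(2m-1)^n$ refer to this system.

**Lemma 3.1** *For $\lambda>0$ the polynomial $q_\lambda$ has a minimum, and $\min q_\lambda\to\inf p$ as $\lambda\downarrow0$.*

**Proof**
Since $2m>\deg p$, we have $q_\lambda(x)\to\infty$ as $\|x\|\to\infty$, so the minimum exists. It is nondecreasing in $\lambda$, so its limit is $\inf_{\lambda>0}\inf_x q_\lambda(x)=\inf_x\inf_{\lambda>0}q_\lambda(x)=\inf p$. □

We need one classical fact from topology.

**Lemma 3.2** *If $K_1\supseteq K_2\supseteq\cdots$ are compact connected subsets of $\mathbf R^n$, then $K=\bigcap K_k$ is connected.*

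**Proof**
Otherwise $K$ splits into two disjoint nonempty compact sets, which lie in disjoint open sets $U$ and $V$. The decreasing compact sets $K_k\setminus(U\cup V)$ have empty intersection, so one of them is empty. Then $U$ and $V$ disconnect that $K_k$. □

The next proposition is the heart of the proof.

**Proposition 3.3** *Suppose that $p$ has a minimum, and let $C$ be a connected component of its set of minimizers. Then some point $b$ of minimal norm in $C$ is the limit of local minimizers of $q_\lambda$ along a sequence $\lambda\downarrow0$.*

**Proof**
Subtracting a constant, assume $\min p=0$. As $C$ is closed, it has a point $a$ of minimal norm. For $k=1,2,\dots$ put

$$h_k(x)=k\,q_{1/k}(x)=k\,p(x)+\|x\|^{2m},\qquad E_k=\{x\mid h_k(x)\le\|a\|^{2m}+1/k\},$$

and let $K_k$ be the connected component of $E_k$ containing $a$. Because $p\ge0$, the sets $E_k$ are compact and decreasing. Hence so are the $K_k$.

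Let $\xi_k$ minimize $h_k$ on $K_k$. Then $h_k(\xi_k)\le h_k(a)=\|a\|^{2m}$, so a small ball around $\xi_k$ lies in $E_k$. Being connected, the ball lies in $K_k$. Thus $\xi_k$ is a local minimizer of $q_{1/k}$ on $\mathbf R^n$.

A subsequence of $(\xi_k)$ converges to a point $b$ of $K=\bigcap K_k$. Letting $k\to\infty$ in the inequality defining $E_k$ shows that every $x\in K$ has $p(x)=0$ and $\|x\|\le\|a\|$. By Lemma 3.2, $K$ is then a connected set of minimizers containing $a$. Therefore $b\in K\subseteq C$ and $\|b\|\le\|a\|$. □

## 4 Computing the minimum

The following is the procedure of [4, Sections 4.1 and 5]. We assume exact computation with the coefficients of $p$ and with real roots of univariate polynomials. This is available, for instance, when the coefficients are rational.

**Algorithm 4.1**

*Step 1.* Compute $\chi_q$ and $\chi_{x_1},\dots,\chi_{x_n}$.

*Step 2.* Form the finite set $G=\{x\in\mathbf R^n\mid\chi_{x_i}(x_i)=0,\ i=1,\dots,n\}$.

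*Step 3.* Output $\chi_q$. If $G$ is nonempty, also output the least value of $p$ on $G$ and the points of $G$ where it is taken.

**Theorem 4.2** *Let $p$ be any real polynomial.*

*(i) If $\inf p$ is finite, it is a root of $\chi_q$.*

*(ii) If $p$ has a minimum, the algorithm returns this minimum, and every point returned is a minimizer. In each connected component of the set of minimizers it returns at least one point of minimal Minkowski norm in that component. In particular it returns every isolated minimizer.*

*(iii) The set of minimizers has at most $(2m-1)^n$ connected components.*

**Proof**
(i) Apply Lemma 2.1 with $f=q$ to global minimizers of $q_{1/k}$, and use Lemma 3.1.

(ii) For each component take the point $b$ of Proposition 3.3. Local minimizers of $q_\lambda$ solve (1), so Lemma 2.1 with $f=x_i$ gives $\chi_{x_i}(b_i)=0$ for all $i$. Thus $b\in G$. Hence the least value of $p$ on $G$ is $\min p$, and $b$ is returned.

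(iii) Choose a linear form $\ell$ that is injective on the finite set $G$. By Lemma 2.1 the numbers $\ell(b)$, one for each component, are distinct roots of $\chi_\ell$, which has degree at most $N$. □

This completes the proof of the main result. We have not needed the converse of Lemma 2.1, that every root is a limit of values at complex critical points (compare [4, Proposition 4.3]). Step 3 discards unwanted candidates in any case.

### 4.1 When the minimum is attained

The points $b$ are also described in [4] through eigenvectors and through limits as $\lambda\downarrow0$. The next two remarks recover these descriptions. Neither is used elsewhere.

**Remark 4.3** To avoid expanding the determinant, [4] applies row reduction. After the rows are scaled by powers of $\lambda$, this produces a polynomial matrix

$$R(\lambda,z)=U(\lambda,z)\,(zI-A_f(\lambda)),$$

where $U$ has entries in $\mathbf R[\lambda,1/\lambda,z]$. Points are then read from kernel vectors of $R(0,z)$. By (2), $R(\lambda,f(\lambda,x))v(x)=0$ at every critical point $x$ of $q_\lambda$. In the limit $R(0,f(0,b))v(b)=0$, so $v(b)$ is such a kernel vector.

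**Remark 4.4** The convergence in Proposition 3.3 can be made to hold along all $\lambda\downarrow0$. By the Tarski–Seidenberg theorem, a subset of $\mathbf R$ defined by a first order formula in polynomial inequalities is a finite union of points and intervals [2, Sections 2.1–2.2]. For $\varepsilon>0$, the set of $\lambda>0$ for which $q_\lambda$ has a local minimizer within distance $\varepsilon$ of $b$ is so defined. It accumulates at $0$, so it contains an interval $(0,\lambda_\varepsilon)$. One can therefore choose local minimizers $x_\lambda$ of $q_\lambda$ with $x_\lambda\to b$ as $\lambda\downarrow0$.

At the end of [4, Section 5] it is asked whether the algorithm always finds a point of *maximal* norm in a bounded component. We know of no earlier answer. It does, because Lemma 2.1 allows $\lambda$ to be negative.

**Proposition 4.5** *Suppose that $p$ has a minimum, and let $C$ be a bounded connected component of its set of minimizers. Then Algorithm 4.1 returns a point of maximal norm in $C$.*

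**Proof**
Assume $\min p=0$, which does not change (1) or $G$. Take $a$ of maximal norm in the compact set $C$, and put

$$h_k=k\,q_{-1/k}=k\,p-\|x\|^{2m},\qquad E_k=\{x\mid \|x\|\le\|a\|+1,\ \ h_k(x)\le-\|a\|^{2m}+1/k\}.$$

These sets are compact and decreasing, and they contain $a$. Define $K_k$, $\xi_k$, $K$ and $b$ as in Proposition 3.3. Every $x\in K$ has $p(x)=0$ and $\|x\|\ge\|a\|$. So again $K\subseteq C$, and $\|b\|=\|a\|$.

Far enough along the subsequence converging to $b$, both inequalities defining $E_k$ are strict at $\xi_k$. As before, $\xi_k$ is then a local minimizer of $q_{-1/k}$. Lemma 2.1 gives $b\in G$, and $b$ is returned because it is a minimizer. □

### 4.2 When the minimum is not known to exist

It remains to decide which root of $\chi_q$, if any, is the infimum. We adapt the test of [4, Section 4.2]. By Theorem 4.2(ii), $p$ takes a real value $t$ if and only if the algorithm, applied to $(p-t)^2$ with a suitable $m$, returns the value $0$.

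Let $c_1<\dots<c_s$ be the real roots of $\chi_q$, where possibly $s=0$. Choose rational numbers $t_j$ with

$$t_0<c_1<t_1<\dots<c_s<t_s.$$

By Theorem 4.2(i), $\inf p$ is $-\infty$ or one of the $c_j$. So it is less than $t_s$ and equal to no $t_j$. By the intermediate value theorem, $\inf p<t_j$ holds exactly when $p(0)<t_j$ or $p$ takes the value $t_j$, and we can decide this.

Let $j$ be the first index with $\inf p<t_j$. If $j=0$, then $\inf p=-\infty$. Otherwise $\inf p=c_j$, and by Theorem 4.2(ii) it is attained exactly when $p$ takes the value $c_j$ on $G$.

## 5 Examples

First take $p=(x_1^2+x_2^2-1)^2$ and $m=3$. As computed in [4, Section 5], both $\chi_{x_1}$ and $\chi_{x_2}$ have the roots $0,\pm1,\pm1/\sqrt2$. The algorithm returns the eight points of $G$ on the unit circle, where $\|x\|^6=1-3x_1^2x_2^2$. The points $(\pm1/\sqrt2,\pm1/\sqrt2)$ have minimal norm, in agreement with Theorem 4.2. The points $(\pm1,0)$ and $(0,\pm1)$ have maximal norm, in agreement with Proposition 4.5.

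Next take $m=3$ and

$$p=(x_1^2+x_2^2-1)^2+(\sqrt2\,x_3-x_1-x_2)^2+(\sqrt2\,x_4-x_1+x_2)^2 .$$

The minimizers form a circle in $\mathbf R^4$. By the classical identity

$$x_1^6+x_2^6+\tfrac18(x_1+x_2)^6+\tfrac18(x_1-x_2)^6=\tfrac54(x_1^2+x_2^2)^3,$$

they all have the same norm. Since $G$ is finite, "at least one point of minimal norm" in Theorem 4.2 cannot be replaced by "all points of minimal norm".

## 6 Conclusions

The correctness of the algorithm of Hanzon and Jibetean rests on two facts. Finite limits of eigenvalues are roots of a leading coefficient, and a decreasing intersection of compact connected sets is connected. We have not changed the algorithm or its cost. The same two facts bound the number of components of the set of minimizers and account for the points of maximal norm in its bounded components. Applied to $f_1^2+\dots+f_s^2$, they also give a point in every connected component of the real solution set of $f_1=\dots=f_s=0$.
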